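\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{How Much Detection Is Needed? Asymptotic Limits of Piecewise Monotone Estimation with Unknown Sensor Defects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ sensors observes an unknown scalar in unit Gaussian noise with probability $p$, and noise alone otherwise. The mixed detection-estimation (MDE) algorithm of Zhou \emph{et al.} uses hard decisions to select one of about $2n$ estimates, each nondecreasing in every observation. We determine how far this number $M$ of monotone branches can be reduced, over all branches and all selection rules, as $n\to\infty$ with a signal-to-noise ratio (SNR) at most polynomial in $n$. For known $p$ and fixed $M$, the local minimax mean-squared error is asymptotic to $[(1-D_M)/I+D_M/J]/n$. Here $I$ is the Fisher information, $J$ is the information in the monotone projection of the score, and $D_M$ is the $M$-level Lloyd--Max distortion. If $p$ is only known to lie in a fixed interval $[p_-,p_+]\subset(0,1)$ and the SNR diverges, the minimax excess over the ideal estimator, which knows the defects, is $(1+o(1))\kappa_M\ln^2(p_+/p_-)/(2\ln n)+o(1/n)$, where $\kappa_1=1/4$ and $\kappa_M\sim1/(12M^2)$. At high SNR the ideal error is therefore attainable exactly when $M\to\infty$ in the first case, and exactly when $M/\sqrt{n/\ln n}\to\infty$ in the second.
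\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} rules for reaching agreement in a sensor network preserve order: raising one reading never lowers the result. Averaging with nonnegative weights, max-consensus and quantile computation all have this property. Discarding suspect readings does not, because a reading that rises just enough to be accepted pulls the average down. Zhou, Li, Kar, Huie, Poor and Cui \cite{Zhou} combined the two operations in their mixed detection-estimation (MDE) algorithm, designed for networks in which a defective sensor reports pure noise. Their Theorems 3 and 4 state that, at high signal-to-noise ratio (SNR), MDE approaches the ideal estimator that knows the defects. Their analysis rests on their Theorem 2, which reduces the $2^n$ possible outcomes of detection to about $2n$. Once the outcome is fixed, the estimate is again order-preserving. We call each such estimate a \emph{branch}, and we ask how much further the count $2n$ can be reduced by any algorithm.

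Related work falls into three groups. The first studies particular algorithms. Fagnani \emph{et al.} \cite{Fagnani} analyze distributed classification and estimation when faulty sensors have larger variance. Silva Pereira \emph{et al.} \cite{Pereira} replace the hard decisions by a diffusion EM algorithm, and Serov \emph{et al.} \cite{Serov} quantify the bias of hard assignment in Gaussian mixtures.

The second group is statistical, and is closest to the one-branch case of our results. Feng \emph{et al.} \cite{Feng} showed that the monotone projection of the location score gives the best asymptotic variance among convex M-estimators. Our quantity $J$ is the analogue of their projected information. Carpentier \emph{et al.} \cite{Carpentier} and Ma \emph{et al.} \cite{Ma} found errors of order $(\ln n)^{-1/2}$ for a Gaussian mean, under one-sided contamination and under non-random missingness respectively. We borrow the debiased extreme quantile of \cite{Carpentier}. In those models the slow rate binds every estimator. Here the parametric rate is available, and it is monotonicity that destroys it.

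The third group measures the non-monotonicity of Boolean functions by counting negations \cite{Markov,Blais}. From it we take the idea of examining a function along increasing chains.

This paper gives matching lower and upper bounds on the mean-squared error (MSE) of estimators with $M$ branches, for large $n$ and an SNR at most polynomial in $n$. The lower bounds allow any graph, any number of iterations and any detector. We know of no earlier bound of this kind. The answer depends sharply on an assumption of \cite{Zhou} that the ideal estimator does not need, namely that the probability $p$ of a valid observation is known.
\begin{itemize}
\item If $p$ is known, little detection is needed. One branch comes within a factor $2$ of the Cram\'er--Rao bound, and one binary decision for the whole network removes exactly a fraction $2/\pi$ of the gap. No fixed number of branches closes the gap when the signal is nonzero.
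\item If $p$ is only known to lie in a fixed interval and the SNR is at least $1$, the best worst-case MSE with one branch has order $1/\ln n$. Matching the ideal estimator at high SNR takes $\frac12\log_2(n/\ln n)+\omega(1)$ binary decisions.
\end{itemize}

Section~\ref{sec:model} defines the model and Section~\ref{sec:alg} gives two algorithms. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:inter} collects lemmas, and Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} concludes.

\section{Network Model}\label{sec:model}

As in \cite{Zhou}, node $i$ of a connected undirected graph observes
\[
y_i=h_i\theta+w_i,\qquad i=1,\dots,n,
\]
where the $h_i\sim\mathrm{Bernoulli}(p)$ and $w_i\sim N(0,1)$ are independent and $0<p<1$. Thus $\mathrm{SNR}=\theta^2$. Write $q=1-p$ and $\Rb=[-\infty,\infty]$. Let $Z$ be a standard normal variable, with density $\varphi$ and cdf $\Phi$. Each $y_i$ has density $f_\theta(y)=q\varphi(y)+p\varphi(y-\theta)$ and cdf $F_\theta$. We add $p$ as a subscript when it varies.

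The ideal estimator averages the valid observations. Given that there is at least one, its MSE is $(1+o(1))/(np)$, so we take $1/(np)$ as the benchmark. All sensors fail with probability $q^n$, so some bound on $\theta$ is necessary. Our upper bounds assume $|\theta|\le n^C$, for an arbitrary fixed $C\ge1$.

\subsection{Monotone Branches}

A function on $\R^n$ is \emph{monotone} if it is nondecreasing in each coordinate. Let $\T_{n,M}$ be the class of estimators
\begin{equation}\label{eq:class}
\hat\theta(\mathbf y)=T_{d(\mathbf y)}(\mathbf y),
\end{equation}
where the branches $T_1,\dots,T_M$ are monotone Borel functions and the detector $d:\R^n\to\{1,\dots,M\}$ is an arbitrary Borel function. All of them may depend measurably on a random seed independent of the data.

Suppose that a protocol's initial states, updates and output are nondecreasing functions of the current states and observations. Allow it $b$ binary decisions in total, each an arbitrary function of the data and announced to all nodes, and let the update rules depend on these decisions. Freezing the decisions gives a monotone output, so the protocol belongs to $\T_{n,2^b}$.

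The limit of MDE described in \cite[Theorems 1 and 2]{Zhou} belongs to $\T_{n,2n+1}$. Up to a positive factor depending on $k$, it is the positive part of the sum of the $k$ largest observations, or the mirror image of this expression, or zero.

\subsection{Information and Quantization Constants}

The posterior probability of validity and the score are
\[
\pi_\theta(y)=p\varphi(y-\theta)/f_\theta(y),\qquad
\ell_\theta(y)=\partial_\theta\ln f_\theta(y)=(y-\theta)\pi_\theta(y).
\]
We work on the quantile scale, with $s_\theta=\ell_\theta\circ F_\theta^{-1}\in L^2(0,1)$. Infinite SNR is included by setting
\[
s_\infty(u)=\Phi^{-1}\Big(\frac{u-q}{p}\Big)\ \text{ for }u>q,\qquad s_\infty(u)=0\ \text{ for }u\le q,\qquad s_{-\infty}(u)=-s_\infty(1-u).
\]
Let $\Pi$ be the projection of $L^2(0,1)$ onto the closed convex cone of nondecreasing functions. Define
\[
I(\theta)=\|s_\theta\|^2,\qquad J(\theta)=\|\Pi s_\theta\|^2,\qquad\theta\in\Rb.
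\]
We also need two quantization constants:
\[
D_M=\min_{c\in\R^M}\E\min_j(Z-c_j)^2,\qquad
\kappa_M=\inf_{\text{random }c\in\R^M}\ \sup_{t\in[0,1]}\E\min_j(t-c_j)^2 .
\]
The first is the Lloyd--Max distortion \cite{Lloyd,Max}. It satisfies $D_1=1$, $D_2=1-2/\pi$ and $0<D_M\to0$. If $\hat Z$ is the point of an optimal codebook nearest to $Z$, the centroid condition $\E(Z\mid\hat Z)=\hat Z$ gives
\begin{equation}\label{eq:centroid}
\E Z\hat Z=\E\hat Z^2=1-D_M.
\end{equation}

\section{Distributed Algorithms with Few Branches}\label{sec:alg}

Both algorithms compute a monotone pilot estimate $T$ and then select one of $M$ corrections. Network averages used in the selection are taken to be exact; they can be computed on a spanning tree. A parameter $\epsilon>0$ controls the accuracy.

\subsection{Algorithm A: Known $p$}

Lemma~\ref{lem:psi} supplies bounded functions $\psi_x(y)$ and $\chi_x(y)$, $x\in\R$. They approximate the best monotone and the best unrestricted influence function at $\theta=x$. Put $\rho(x)=[\E_x(\chi_x-\psi_x)^2]^{1/2}$.

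Let $W$ be a symmetric stochastic matrix supported on the edges and the diagonal, with $\lambda_W=\|W-\mathbf{11}^T/n\|_2<1$. The identity minus $1/n$ times the graph Laplacian is one choice. Put $\alpha=(1-\lambda_W)/n^2$.

Step 1. Starting from $x_i(0)=0$, run the diffusion recursion (of the type in \cite{Chen})
\begin{equation}\label{eq:diff}
x_i(k+1)=\sum_jW_{ij}\big[x_j(k)+\alpha\psi_{x_j(k)}(y_j)\big]
\end{equation}
for $k_*=\lceil n^{C+1}/\alpha\rceil$ iterations, and broadcast $T=x_1(k_*)$.

Step 2. With $c$ an optimal codebook for $D_M$, form $T_j=T+c_j\rho(T)/\sqrt n$ for $j=1,\dots,M$.

Step 3. Output the $T_j$ nearest to $T+n^{-1}\sum_i\chi_T(y_i)$.

\subsection{Algorithm B: Unknown $p\in[p_-,p_+]$}

Put $\Delta=\ln(p_+/p_-)$, $\bar p=\sqrt{p_-p_+}$ and $m=\lceil\ln^2n\rceil$. For large $n$, define $\bar z$ by $n\bar p\,\Phi(-\bar z)=m$, and let $\bar\delta=(\Delta+2\epsilon)/\bar z$.

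Step 1. Let $T_+$ be the $m$th largest observation minus $\bar z$, and let $T_-$ be the $m$th smallest plus $\bar z$. Nodes find them by exchanging lists of extreme values. Set
\[
T=T_+1\{T_+\ge1/2\}+T_-1\{T_-\le-1/2\}.
\]

Step 2. Form $T_j=T+\bar\delta(c_j-1/2)$ from a random codebook $c$. If $M\le n^{1/4}$, take $c\in[0,1]^M$ with worst-case distortion at most $(1+\epsilon)\kappa_M$. Otherwise take the standard dithered grid
\begin{equation}\label{eq:dither}
c_j=(j-3/2+V)/(M-1),\qquad V\sim\mathrm{Unif}(0,1).
\end{equation}

Step 3. Compute $\tilde\theta=\sum_i(y_i^3-3y_i)/\sum_i(y_i^2-1)$, and let $\check\theta$ be its projection onto $[T-\bar\delta/2,T+\bar\delta/2]$. Output the $T_j$ nearest to $\check\theta$.

\section{Main Results}\label{sec:main}

For known $p$, the limit is described by
\[
V_M(\theta)=\frac{1-D_M}{I(\theta)}+\frac{D_M}{J(\theta)}.
\]

\begin{thm}\label{thm:lower}
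Fix $p$ and $M$. Let $\theta_n$ be real numbers with $\theta_n\to\theta_*\in\Rb$. Every sequence $\hat\theta_n\in\T_{n,M}$ satisfies
\[
\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_{|\theta-\theta_n|\le H/\sqrt n}n\E_\theta(\hat\theta_n-\theta)^2\ \ge\ V_M(\theta_*).
\]
\end{thm}

Section~\ref{sec:p1} contains the proof. No unbiasedness, smoothness or symmetry is assumed. The theorem adds the term $D_M(1/J-1/I)$ to the H\'ajek--Le Cam bound $1/I$ \cite{vdV}. A single algorithm attains the new bound at all signal levels simultaneously.

\begin{thm}\label{thm:upper}
Fix $p$, $M$ and $C$, and let $\epsilon\to0$ sufficiently slowly. On any connected graphs, the output $\hat\theta_n$ of Algorithm A belongs to $\T_{n,M}$ for large $n$, and
\[
\limsup_{n\to\infty}\ \sup_{|\theta|\le n^C}\big\{n\E_\theta(\hat\theta_n-\theta)^2-V_M(\theta)\big\}\le0.
\]
\end{thm}

This is proved in Section~\ref{sec:p2}. By Lemma~\ref{lem:proj}, $1<I(\theta)V_M(\theta)<1+D_M$ for all $\theta\ne0$. The same lemma shows that at high SNR the optimal ratio to the ideal error is
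\begin{equation}\label{eq:high}
pV_M(\pm\infty)=1+D_M\Big(\frac1{\Phi(c_p)}-1\Big),
\end{equation}
where $c_p$ is the unique positive root of
\begin{equation}\label{eq:cp}
qc=p\,[\varphi(c)-c\,\Phi(-c)].
\end{equation}

We turn to unknown $p$. Let $1\le a_n\le n^C-1$ and $\Theta_n=\{\theta:a_n\le|\theta|\le n^C\}$. Fix $0<p_-<p_+<1$, and define the minimax excess error
\[
\mathcal E_n(M)=\inf_{\hat\theta\in\T_{n,M}}\ \sup_{\theta\in\Theta_n,\ p\in[p_-,p_+]}\Big\{\E_{\theta,p}(\hat\theta-\theta)^2-\frac1{np}\Big\}.
\]

\begin{thm}\label{thm:unknown}
Let $\Delta=\ln(p_+/p_-)$. For every sequence $M=M_n\ge1$,
\[
(1-o(1))\frac{\kappa_M\Delta^2}{2\ln n}-o\Big(\frac1n\Big)\ \le\ \mathcal E_n(M)\ \le\ (1+o(1))\frac{\kappa_M\Delta^2}{2\ln n}+O\Big(\frac1{na_n^2}\Big)+o\Big(\frac1n\Big).
\]
Algorithm B attains the upper bound when $\epsilon\to0$ sufficiently slowly.
\end{thm}

In particular, the best worst-case MSE of a monotone estimator is asymptotic to $\Delta^2/(8\ln n)$. A protocol without decisions thus needs a number of sensors exponential in the reciprocal of the target MSE. The theorems combine into the following answer to our question.

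\begin{thm}\label{thm:threshold}
Let $a_n\to\infty$. Say that $M_n$ branches suffice if some $\hat\theta_n\in\T_{n,M_n}$ satisfy $np\E_{\theta,p}(\hat\theta_n-\theta)^2\le1+o(1)$, uniformly over $\theta\in\Theta_n$ and the admissible values of $p$.
\begin{enumerate}
\item If $p$ is known, $M_n$ branches suffice if and only if $M_n\to\infty$.
\item If $p$ ranges over $[p_-,p_+]$, they suffice if and only if $M_n/\sqrt{n/\ln n}\to\infty$.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:unknown} and~\ref{thm:threshold} are proved in Section~\ref{sec:p3}.

\section{Intermediate Results for Proofs}\label{sec:inter}

Both lower bounds use a random chain of data sets along which every observation rises while the quantity to be estimated falls. The first lemma says that on such a chain a branch is no better than a constant.

\begin{lem}\label{lem:cross}
Let $x$ be nondecreasing and $a$ nonincreasing on an interval. Then $c=\sup_t\min\{x(t),a(t)\}$ satisfies $|c-a(t)|\le|x(t)-a(t)|$ for every $t$.
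\end{lem}
\begin{IEEEproof}
For all $t,t'$ we have $\min\{x(t),a(t)\}\le\max\{x(t'),a(t')\}$: compare the values of $x$ if $t\le t'$, and those of $a$ otherwise. Hence $c$ lies between $x(t)$ and $a(t)$ for every $t$.
\end{IEEEproof}

\begin{lem}\label{lem:score}
(a) The map $(\theta,p)\mapsto s_{\theta,p}$ is continuous from $\Rb\times(0,1)$ to $L^2(0,1)$. Moreover $\int s_\theta=0$, $0<I\le p$ and $I(\pm\infty)=p$.

(b) Let $\theta_n\to\theta_*\in\Rb$, $U_i=F_{\theta_n}(y_i)$ and $S=n^{-1/2}\sum_is_{\theta_*}(U_i)$. For each fixed $v$, under $\theta_n$,
\[
L_v:=\prod_i\frac{f_{\theta_n+v/\sqrt n}(y_i)}{f_{\theta_n}(y_i)}=e^{vS-v^2I(\theta_*)/2}+o_P(1).
\]
\end{lem}
\begin{IEEEproof}
(a) For finite $\theta$,
\begin{equation}\label{eq:I}
I(\theta)=p\E[Z^2\pi_\theta(\theta+Z)],\qquad\pi_\theta(\theta+z)=\frac p{p+qe^{-\theta z-\theta^2/2}}.
\end{equation}
So $0<I\le p$, and $I$ is continuous up to $I(\pm\infty)=p$ by dominated convergence. Pointwise continuity of $s$ is clear at finite $\theta$. Let $\theta\to\infty$ with $p$ convergent. If $u<q$, then $F_\theta^{-1}(u)\to\Phi^{-1}(u/q)$ and $s_\theta(u)\to0$. If $u>q$, then $F_\theta^{-1}(u)-\theta\to s_\infty(u)$, so $s_\theta(u)\to s_\infty(u)$ by \eqref{eq:I}. The case $\theta\to-\infty$ is symmetric. Almost everywhere convergence and convergence of norms imply convergence in $L^2$. Finally, $\int s_\theta=p\E Z=0$.

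(b) With $z=y-\theta$ we have $f_{\theta+a}/f_\theta=1+\pi_\theta(e^{az-a^2/2}-1)$. Hence
\[
\E_\theta\big(f_{\theta+a}/f_\theta-1-a\ell_\theta\big)^2\le\E(e^{aZ-a^2/2}-1-aZ)^2=e^{a^2}-1-a^2.
\]
By (a), the factors of $L_v$ are therefore $1+k_n(U_i)/\sqrt n$, where $\int k_n=0$ and $k_n\to vs_{\theta_*}$ in $L^2$. It follows that $n^{-1/2}\sum k_n(U_i)-vS$, $\ n^{-1}\sum k_n(U_i)^2-v^2I(\theta_*)$ and $\max_i|k_n(U_i)|/\sqrt n$ all tend to zero in probability. Expanding the logarithm proves the claim.
\end{IEEEproof}

Since $\Pi$ is a contraction, $J$ is also continuous on $\Rb$.

\begin{lem}\label{lem:proj}
(a) We have $J(0)=I(0)$, and $I/2<J<I$ on $\Rb\setminus\{0\}$. Also $J(\pm\infty)=p\Phi(c_p)$.

(b) For $\theta\ne0$ there are nonnegative $g\in C_c^\infty(0,1)$ with $\|g'\|=1$ and with $\langle s_\theta,g'\rangle$ arbitrarily close to $\sqrt{I-J}$.
\end{lem}
\begin{IEEEproof}
Among nondecreasing functions, $\Pi s$ is characterized by
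\begin{equation}\label{eq:cone}
\langle s-\Pi s,\Pi s\rangle=0,\qquad\langle s-\Pi s,k\rangle\le0\quad\text{for all nondecreasing }k\in L^2.
\end{equation}
In particular $\int\Pi s=0$ and $\|s-\Pi s\|^2=I-J$.

(a) The function $s_0=p\Phi^{-1}$ is increasing. By symmetry, it remains to treat $0<\theta\le\infty$. Then $s_\theta$ tends to $0$ at $u=0$ and takes negative values. It is not nondecreasing, so $J<I$. Its positive part is nondecreasing and has positive mean, so it differs from $\Pi s_\theta$. Thus $I-J<\|\min(s_\theta,0)\|^2\le I/2$. The last inequality holds because $\pi_\theta$ in \eqref{eq:I} is nondecreasing, and it is an equality for $\theta=\infty$.

For $\theta=\infty$, let $k_0=-c_p$ on $(0,q]$ and $k_0=\max(s_\infty,-c_p)$ on $(q,1)$. The difference $s_\infty-k_0$ is positive on $(0,q]$, is nonpositive on $(q,1)$, and vanishes where $k_0\ne-c_p$. Its integral is zero by \eqref{eq:cp}. So $k_0$ satisfies \eqref{eq:cone}, and $J=p\E[Z\max(Z,-c_p)]=p\Phi(c_p)$.

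(b) Put $G(u)=\int_0^u(s-\Pi s)$. Taking $k=-1_{(0,u)}$ in \eqref{eq:cone} gives $G\ge0$. Also $G(0)=G(1)=0$ and $\langle s,G'\rangle=\|G'\|^2=I-J$. Extend $G$ by zero, contract its support slightly toward $1/2$, mollify and normalize. These operations preserve nonnegativity and approximate $G'/\|G'\|$ in $L^2$.
\end{IEEEproof}

\begin{lem}\label{lem:psi}
For each $\epsilon>0$ there are a constant $B\ge1$ and functions $\psi_x(y),\chi_x(y)$ with the following properties for all real $x,y,\theta$.
\begin{enumerate}
\item Both are bounded by $B$ and are $B$-Lipschitz in $x$, and $\psi_x$ is nondecreasing in $y$.
\item Both $\E_\theta\psi_x$ and $\E_\theta\chi_x$ are within $B(\theta-x)^2$ of $\theta-x$.
\item $\sgn(\theta-x)\E_\theta\psi_x\ge\min\{|\theta-x|/2,\,1/(4B)\}$.
\item $\E_x\psi_x^2\le1/J(x)+\epsilon$ and $\E_x\chi_x^2\le1/I(x)+\epsilon$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
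Let $\nu_\theta=qN(-\theta,1)+pN(0,1)$ be the law of $z=y-\theta$. For $\theta=\pm\infty$, replace the first component by an atom at $\mp\infty$. These laws on $\Rb$ are weakly continuous in $\theta\in\Rb$. Let $\mathcal G$ consist of the smooth functions $\gamma$ with compactly supported derivative and $p\E\gamma'(Z)=p\E[Z\gamma(Z)]=1$.

Fix $\theta\in\Rb$. The inner product of $\gamma$ with the score in $L^2(\nu_\theta)$ is $p\E[Z\gamma(Z)]$. Written as a function of $z$, $\Pi s_\theta/J$ is nondecreasing, has variance $1/J$, and has inner product $1$ with the score. For $\theta=\infty$ it equals $\max(z,-c_p)/J$. Clip its argument to a large interval, mollify and rescale. This gives a nondecreasing $\gamma\in\mathcal G$ with $\operatorname{Var}_{\nu_x}\gamma<1/J(x)+\epsilon$ at $x=\theta$. By continuity, the inequality holds on a neighborhood of $\theta$.

Finitely many such neighborhoods cover $\Rb$. Let $\gamma_l$ be their functions and $\omega_l$ a subordinate Lipschitz partition of unity. Define
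\[
\psi_x(y)=\sum_l\omega_l(x)\Big[\gamma_l(y-x)-\int\gamma_l\,d\nu_x\Big].
\]
Property 1 is immediate, and property 4 follows from convexity of the variance. In the mean the invalid component cancels:
\[
\E_\theta\psi_x=\sum_l\omega_l(x)G_l(\theta-x),\qquad G_l(a)=p\E[\gamma_l(Z+a)-\gamma_l(Z)].
\]
Each $G_l$ is nondecreasing, and $|G_l(a)-a|\le Ba^2$ for a suitable $B$. This gives properties 2 and 3.

For $\chi_x$, repeat the construction from $s_\theta/I$ without monotonicity. The approximation is possible because smooth functions that are constant near $\pm\infty$ are dense in $C(\Rb)$, and hence in $L^2(\nu_\theta)$.
\end{IEEEproof}

\begin{lem}\label{lem:kappa}
We have $\kappa_1=1/4$, and $1/(12M^2)\le\kappa_M\le1/(12(M-1)^2)$ for $M\ge2$.
\end{lem}
\begin{IEEEproof}
For $M=1$, use $c=1/2$ and the inequality $c^2+(1-c)^2\ge1/2$. In general the points within $u$ of a codebook have measure at most $2uM$. The distortion averaged over $t\in[0,1]$ is therefore at least $\int_0^{1/(2M)}2u(1-2uM)\,du=1/(12M^2)$. With \eqref{eq:dither}, the rounding error at each $t\in[0,1]$ is uniform on a centered interval of length $1/(M-1)$.
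\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:p1}

Write $s,I,J$ for the values at $\theta_*$, and $r_n(H)$ for the supremum in the theorem. Expectations are taken under $\theta_n$. The vector $U$ of Lemma~\ref{lem:score}(b) is then uniform on $(0,1)^n$, and the branches are monotone functions of $U$.

\subsection{Reduction to Approximating the Score}

Fix $\lambda>0$ and $K>1$. Let $P_\lambda=N(0,1/\lambda)$, $\mu=1/(I+\lambda)$ and $\Lambda(\sigma)=\sqrt{\lambda\mu}\,e^{\mu\sigma^2/2}$. Completing the square gives $\E\Lambda(\sqrt IZ)=1$ and
\begin{equation}\label{eq:square}
\int(x-v)^2e^{v\sigma-v^2I/2}P_\lambda(dv)=\Lambda(\sigma)\big[\mu+(x-\mu\sigma)^2\big].
\end{equation}
For $|\sigma|\le K$, the right side is at least a positive constant times $1+x^2$. The part of the integral over $|v|>H$ is at most $o(1)(1+x^2)$ as $H\to\infty$. Choose $H$ so that this part is at most a fraction $1/K$ of the total, for all $x$ and all $|\sigma|\le K$.

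Let $X$ be $\sqrt n(\hat\theta_n-\theta_n)$ clipped to $[-H,H]$. It still has $M$ monotone branches, and
\[
r_n(H)\ge\int_{-H}^H\E[L_v(X-v)^2]\,P_\lambda(dv).
\]
The right side is an average over the seed, so we may fix a seed value for which the inequality holds. By Lemma~\ref{lem:score}(b), the positive part of $1\{|S|\le K\}e^{vS-v^2I/2}-L_v$ tends to zero in probability, and it is bounded. Define
\[
\Lambda_K(\sigma)=\Lambda(\sigma)\min\{1,(K-|\sigma|)_+\},\qquad
\Gamma(x,\sigma)=\Lambda_K(\sigma)\min\{(x-\mu\sigma)^2,K\}.
\]
Bounded convergence and \eqref{eq:square} yield
\begin{equation}\label{eq:reduce}
r_n(H)\ge(1-1/K)\big[\mu\E\Lambda_K(S)+\E\Gamma(X,S)\big]-o(1).
\end{equation}
The function $\Gamma$ is bounded, and it is Lipschitz in $\sigma$ uniformly in $x\in\Rb$.

If $\theta_*=0$, then $V_M=1/I$. In that case drop $\Gamma$ and let $n\to\infty$, $K\to\infty$ and $\lambda\to0$. From now on assume $\theta_*\ne0$.

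\subsection{An Increasing Chain Along Which the Score Falls}

Choose $g$ from Lemma~\ref{lem:proj}(b) with $\beta=\langle s,g'\rangle\in(0,\sqrt I)$. Define
\[
U_i^t=U_i+\frac{t\,g(U_i)}{\sqrt n},\qquad R=R(U)=-\frac1{\sqrt n}\sum_ig'(U_i).
\]
Fix $A>0$. For $|t|\le A$ and large $n$, the map $U\mapsto U^t$ is a diffeomorphism of $(0,1)^n$. Each coordinate is nondecreasing in $t$. Denote the Jacobian by $\mathcal J_t$. For fixed $t$,
\begin{equation}\label{eq:flow}
R(U^t)=R+t+o_P(1),\qquad\mathcal J_t=e^{-tR-t^2/2}+o_P(1),\qquad S(U^t)=S-\beta t+o_P(1).
\end{equation}
The first relation follows from Taylor's formula and $-\int gg''=1$. The second follows by taking logarithms in $\mathcal J_t=\prod_i(1+tg'(U_i)/\sqrt n)$. For the third, $U_1^t$ has density $1-tg'/\sqrt n+O(1/n)$, so the mean of $S(U^t)-S$ tends to $-\beta t$. Its variance is at most $\E(s(U_1^t)-s(U_1))^2$. This tends to zero for $s\in C[0,1]$, and then for all $s\in L^2$, because the densities of $U_1^t$ are uniformly bounded.

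Use $\int_{-A}^A\varphi(R-t)\,dt\le1$, change variables, and apply \eqref{eq:flow}:
\begin{align}
\E\Gamma(X,S)&\ge\int_{-A}^A\E\big[\Gamma(X(U^t),S(U^t))\,\varphi(R(U^t)-t)\,\mathcal J_t\big]dt\nonumber\\
&\ge\E\int_{-A}^A\Gamma(X(U^t),S-\beta t)\,\varphi(R+t)\,dt-o(1).\label{eq:chain}
\end{align}
For the last step, note that $\varphi(R)e^{-tR-t^2/2}=\varphi(R+t)$. The two integrands thus differ by $o_P(1)$. The first is nonnegative and the second is bounded, so bounded convergence applies to the positive part of the second minus the first.

\subsection{Reduction to Gaussian Quantization}

For fixed $U$, each branch of $X(U^t)$ is nondecreasing in $t$, while $\mu(S-\beta t)$ decreases. By Lemma~\ref{lem:cross}, the branches can be replaced by constants without increasing the integrand of \eqref{eq:chain}. Define the bounded Lipschitz function
\[
Q_K(z)=\min_{c\in\Rb^M}\int\min_j\Gamma(c_j,z-\beta\xi)\,\varphi(\xi)\,d\xi .
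\]
With $\xi=R+t$, the inner integral in \eqref{eq:chain} is at least
\[
Q_K(S+\beta R)-\|\Gamma\|_\infty\int_{|t|>A}\varphi(R+t)\,dt.
\]
The variables $R$ are tight, and $S+\beta R$ converges in law to $\zeta\sim N(0,I-\beta^2)$. Letting $n\to\infty$ and then $A\to\infty$ gives $\liminf_n\E\Gamma(X,S)\ge\E Q_K(\zeta)$.

The function $Q_K$ increases with $K$. For fixed $z$, take a subsequence of minimizing codebooks that converges in $\Rb^M$. Fatou's lemma gives
\[
\lim_{K\to\infty}Q_K(z)\ge\inf_c\int\min_j\big(c_j-\mu(z-\beta\xi)\big)^2\Lambda(z-\beta\xi)\varphi(\xi)\,d\xi
=\frac{D_M\mu^2\beta^2}{1-\mu\beta^2}\int\Lambda(z-\beta\xi)\varphi(\xi)\,d\xi.
\]
The equality holds because $\Lambda(z-\beta\xi)\varphi(\xi)$ is proportional to a normal density in $\xi$ with variance $1/(1-\mu\beta^2)$. At $z=\zeta$, the last integral has mean $\E\Lambda(\sqrt IZ)=1$. Monotone convergence and \eqref{eq:reduce} now show that
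\[
\lim_{H\to\infty}\liminf_nr_n(H)\ge\mu+\frac{D_M\mu^2\beta^2}{1-\mu\beta^2}=\frac{1-D_M}{I+\lambda}+\frac{D_M}{I+\lambda-\beta^2}.
\]
Let $\lambda\to0$ and $\beta^2\to I-J$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:p2}

We fix $\epsilon$ and prove the bound with $\epsilon$ in place of $0$. A diagonal choice of $\epsilon$ then gives the theorem. No estimate below depends on the graph. Call an event \emph{overwhelming} if its complement has probability $n^{-\omega(1)}$, uniformly over the parameters considered.

\subsection{The Branches Are Monotone}

Once $\alpha B\le1$, the map $(x,y)\mapsto x+\alpha\psi_x(y)$ is nondecreasing in both variables. Hence $T$ is monotone. The function $\rho$ is bounded. It is also Lipschitz, by property 1 of Lemma~\ref{lem:psi} and the bound $\|\partial_x\sqrt{f_x}\|_{L^2(\R)}=\sqrt{I(x)}/2\le1/2$. For large $n$ each map $x\mapsto x+c_j\rho(x)/\sqrt n$ is therefore increasing, so each $T_j$ is monotone.

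\subsection{Expansion of the Pilot}

All states in \eqref{eq:diff} are bounded by $2Bn^{C+1}$. Put $\bar\psi(x)=n^{-1}\sum_i\psi_x(y_i)$, define $\bar\chi$ likewise, and let $r=n^{-1/2}\ln n$. We have $|\psi_x-\psi_\theta|\le2B\min\{1,|x-\theta|\}$. Apply Hoeffding's inequality on a grid of mesh $1/n$. On an overwhelming event, for all $|x|\le2Bn^{C+1}$,
\[
|\bar\psi(\theta)|\le r,\qquad|\bar\psi(x)-\bar\psi(\theta)-\E_\theta\psi_x|\le r\min\{1,|x-\theta|\}+O(1/n),
\]
and the same holds for $\chi$. Work on this event, and let $x_*=\theta+\bar\psi(\theta)$. For large $n$, Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:drift}
\bar\psi(x)=x_*-x+O(r^2)\ \text{ if }|x-\theta|\le8r,\qquad
\sgn(x_*-x)\bar\psi(x)\ge r\ \text{ otherwise}.
\end{equation}

Let $\bar x(k)$ be the mean state, and let $e(k)$ be the vector of deviations from it. Then $\|e(k+1)\|\le\lambda_W(\|e(k)\|+\alpha B\sqrt n)$, so $\|e(k)\|\le Bn^{-3/2}$. Consequently
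\[
\bar x(k+1)=\bar x(k)+\alpha\big[\bar\psi(\bar x(k))+O(n^{-3/2})\big].
\]
By \eqref{eq:drift}, whenever $|\bar x(k)-x_*|\ge n^{-3/4}$, the mean moves toward $x_*$ by at least $\alpha n^{-3/4}/2$. No step exceeds $Bn^{-2}$. The initial distance is at most $n^C+1$, whereas $k_*\alpha n^{-3/4}\ge n^{C+1/4}$. Hence
\begin{equation}\label{eq:lin}
T=\theta+\bar\psi(\theta)+O(n^{-3/4}),\qquad\bar\chi(T)=\bar\chi(\theta)-\bar\psi(\theta)+O(n^{-3/4}).
\end{equation}

\subsection{The Error After Selection}

Take any $\theta_n$ with $|\theta_n|\le n^C$. Passing to a subsequence, assume that $\theta_n\to\theta_*\in\Rb$ and that the covariance matrix of $(\psi_{\theta_n},\chi_{\theta_n})$ converges. The summands are bounded, so $\sqrt n(\bar\psi(\theta_n),\bar\chi(\theta_n)-\bar\psi(\theta_n))$ converges in law to a centered Gaussian pair $(G,Y)$. Also $\rho(T)\to\rho_*=(\E Y^2)^{1/2}$ in probability.

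By \eqref{eq:lin}, $\sqrt n(\hat\theta_n-\theta_n)$ converges in law to $G+\hat Y$, where $\hat Y$ is the point of $\{\rho_*c_j\}$ nearest to $Y$. Second moments converge as well. Indeed, on the overwhelming event the normalized error is at most $\sqrt n|\bar\psi(\theta_n)|+O(1)$ in absolute value, which has bounded fourth moment. Off that event it is polynomially bounded.

Since $\E(G\mid Y)$ is linear in $Y$, \eqref{eq:centroid} gives $\E G\hat Y=(1-D_M)\E GY$ and $\E\hat Y^2=(1-D_M)\E Y^2$. Therefore
\[
\E(G+\hat Y)^2=D_M\E G^2+(1-D_M)\E(G+Y)^2\le V_M(\theta_*)+\epsilon,
\]
by property 4 of Lemma~\ref{lem:psi}. As $V_M$ is continuous on $\Rb$, the uniform bound follows. \hfill$\blacksquare$

\section{Proofs for Theorem~\ref{thm:unknown} and Theorem~\ref{thm:threshold}}\label{sec:p3}

\subsection{An Increasing Chain Along Which the Signal Falls}

When $p$ is unknown, repairing sensors can raise every observation even though $\theta$ decreases. Put
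\[
z_n=\sqrt{2\ln n},\qquad\delta=\Delta\int_0^1e^{-z_nu-u^2/2}\,du\sim\frac\Delta{\sqrt{2\ln n}}.
\]
Take $n$ large enough that $\delta\le1/2$. For $\vartheta\in[a_n+1/2,a_n+1]$ and $t\in[0,1]$, define
\[
p(t)=p_-e^{\Delta t},\qquad\theta(t)=\vartheta-\delta t,\qquad F^t=F_{\theta(t),p(t)}.
\]
With $z=y-\theta(t)$, we have $F^t(y)=\Phi(y)-p(t)[\Phi(y)-\Phi(z)]$. Differentiation gives
\[
-\partial_tF^t(y)=p(t)\varphi(z)\Big[\Delta\int_0^{\theta(t)}e^{-zu-u^2/2}\,du-\delta\Big].
\]
Since $\theta(t)\ge1$, the bracket is nonnegative for $z\le z_n$. Thus $F^t(y)$ is nonincreasing in $t$ for every $y\le y_*:=\theta(1)+z_n$. In particular $F^t(y_*)\ge F^1(y_*)\ge\Phi(z_n)$.

Let $U_i$ be independent uniform variables and set $y_i(t)=(F^t)^{-1}(U_i)$. For each $t$, the vector $\mathbf y(t)$ follows the model with parameters $(\theta(t),p(t))$. On the event $\mathcal A=\{\max_iU_i\le\Phi(z_n)\}$, every $y_i(t)$ is at most $y_*$ and is therefore nondecreasing in $t$. Moreover $\Pr(\mathcal A^c)\le n\Phi(-z_n)\to0$.

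Apply Lemma~\ref{lem:cross} to each branch. On $\mathcal A$ we obtain $c_1,\dots,c_M$, not depending on $t$, such that
\[
|\hat\theta(\mathbf y(t))-\theta(t)|\ge\min_j|c_j-\theta(t)|\quad\text{for all }t\in[0,1].
\]
The $c_j$ are measurable, since here the supremum in the lemma can be restricted to rational $t$. Conditionally on $\mathcal A$, the points $(\vartheta-c_j)/\delta$ form a random codebook. Hence every $\hat\theta\in\T_{n,M}$ satisfies
\begin{equation}\label{eq:finite}
\sup_t\E_{\theta(t),p(t)}(\hat\theta-\theta(t))^2\ge\big(1-n\Phi(-z_n)\big)\kappa_M\delta^2 .
\end{equation}

Passing to a subsequence, assume that $\sqrt n\,\delta/M\to\tau\in[0,\infty]$. If $\tau=\infty$, then $1/n=o(\kappa_M\delta^2)$ by Lemma~\ref{lem:kappa}, and \eqref{eq:finite} proves the lower bound.

\subsection{The Two Errors Add}

Let $\tau<\infty$, so that $M\to\infty$. Let $e_n$ be the worst-case excess error of some $\hat\theta_n\in\T_{n,M}$. By Lemma~\ref{lem:kappa}, we must show that $\liminf ne_n\ge\tau^2/12$. We may assume that $ne_n$ is bounded above. Only $\theta\in[a_n,a_n+1]$ will be used, so we may also clip $\hat\theta_n$ to this interval.

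For fixed $p$, the bias $b(\theta)$ is then continuously differentiable, and it is $O(n^{-1/2})$ uniformly on the interval. Differentiation under the integral gives $\E[(\hat\theta_n-\theta)\sum_i\ell_\theta(y_i)]=1+b'(\theta)$. Since $I\le p$,
\begin{equation}\label{eq:add}
\E\Big(\sqrt n(\hat\theta_n-\theta)-\frac1{p\sqrt n}\sum_i\ell_\theta(y_i)\Big)^2
=n\E(\hat\theta_n-\theta)^2-\frac{2(1+b')}p+\frac I{p^2}\le ne_n-\frac{2b'(\theta)}p.
\end{equation}
Now draw $\vartheta$ uniformly from $[a_n+1/2,a_n+1]$, independently of everything else, and put
\[
X(t)=\sqrt n\big(\hat\theta_n(\mathbf y(t))-\theta(t)\big),\qquad
N(t)=\frac1{p(t)\sqrt n}\sum_is_{\theta(t),p(t)}(U_i).
\]
For each $t$, the average of $b'$ over $\vartheta$ is twice a difference of two biases, so it is $o(1)$. Thus \eqref{eq:add} yields
\begin{equation}\label{eq:track}
\E\int_0^1(X(t)-N(t))^2\,dt\le ne_n+o(1).
\end{equation}
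This settles $\tau=0$, so let $\tau>0$.

Fix an integer $L$ and set $N_L(t)=N(\lfloor Lt\rfloor/L)$. By Lemma~\ref{lem:score}(a), $s_{\theta,p}/p$ is uniformly continuous on the compact set $\Rb\times[p_-,p_+]$. Hence $\E(N(t)-N_L(t))^2\le\varepsilon_L^2$ for all $n$ and $t$, where $\varepsilon_L\to0$. Also $N^*=\max_t|N_L(t)|=O_P(1)$.

On $\mathcal A$, each branch $X_j$ of $X$ satisfies $X_j(t')-X_j(t)\ge\sqrt n\,\delta(t'-t)$ for $t'\ge t$. For $0\le u\le\tau/2$, the set
\[
A_j(u)=\{t:|X_j(t)-N_L(t)|\le u\}
\]
therefore has diameter at most $\eta=(\tau+2N^*)/(\sqrt n\,\delta)=o_P(1)$. If it lies in one of the intervals $[k/L,(k+1)/L)$, its measure is at most $2u/(\sqrt n\,\delta)$. Otherwise it lies within $\eta$ of one of the points $k/L$, $1\le k\le L$. Taking the union over $j$,
\[
\operatorname{Leb}\{t:|X(t)-N_L(t)|\le u\}\le\frac{2uM}{\sqrt n\,\delta}+2L\eta=\frac{2u}\tau+o_P(1),
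\]
uniformly in $u\le\tau/2$. Consequently
\[
\int_0^1(X-N_L)^2\,dt\ge\int_0^{\tau/2}2u\Big(1-\frac{2u}\tau\Big)du-o_P(1)=\frac{\tau^2}{12}-o_P(1).
\]
The left side is nonnegative, so its expectation has lower limit at least $\tau^2/12$. The triangle inequality and \eqref{eq:track} give $\liminf ne_n\ge(\tau/\sqrt{12}-\varepsilon_L)_+^2$. Letting $L\to\infty$ completes the lower bound.

\subsection{Analysis of Algorithm B}

Fix $\epsilon$. Order statistics are monotone, and so are the two thresholding maps in Step 1. The output therefore belongs to $\T_{n,M}$.

We first locate the pilot. Suppose $\theta\ge1$; the case $\theta\le-1$ is symmetric. We have $\bar z\sim\sqrt{2\ln n}$. By $\Phi(-z)\sim\varphi(z)/z$, the expected number of observations above $\theta+\bar z+v/\bar z$ is
\[
n\big[p\Phi(-\bar z-v/\bar z)+q\Phi(-\theta-\bar z-v/\bar z)\big]=(1+o(1))\,m\,(p/\bar p)\,e^{-v},
\]
uniformly in $\theta$, $p$ and bounded $v$. The expected number below $-\bar z-1/2$ is at most $n\Phi(-\bar z-1/2)=o(m)$. Take $v=\pm(\Delta/2+\epsilon)$, and recall that $|\ln(p/\bar p)|\le\Delta/2$ and $m\ge\ln^2n$. Chernoff's bound shows that, on an overwhelming event, $T=T_+$ and $|T-\theta|\le\bar\delta/2$. On this event $|\check\theta-\theta|\le|\tilde\theta-\theta|$.

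Next, write $\tilde\theta-\theta=\sum_i\xi_i/\sum_i(y_i^2-1)$, where
\[
\xi_i=y_i^3-3y_i-\theta(y_i^2-1)=
\begin{cases}\theta^2w_i+2\theta(w_i^2-1)+(w_i^3-3w_i),&h_i=1,\\-\theta(w_i^2-1)+(w_i^3-3w_i),&h_i=0.\end{cases}
\]
Orthogonality of the Hermite polynomials gives $\E\xi_i=0$ and $\E\xi_i^2\le p\theta^4+14\theta^2$. The variables $(y_i^2-1)/\theta^2$ have mean $p$ and are uniformly subexponential. By Bernstein's inequality, their average is within $n^{-1/4}$ of $p$ on an overwhelming event. If $\mathcal B$ is the intersection of the two events, then
\begin{equation}\label{eq:fine}
\E[(\check\theta-\theta)^2;\mathcal B]\le(1+o(1))\Big(\frac1{np}+\frac{14}{np^2\theta^2}\Big).
\end{equation}

The codebook is independent of the data. If $M\le n^{1/4}$, the conditional second moment of $\hat\theta-\check\theta$ is at most $(1+\epsilon)\kappa_M\bar\delta^2$. The bound \eqref{eq:fine} is negligible compared with this, so the triangle inequality gives
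\[
\E[(\hat\theta-\theta)^2;\mathcal B]\le(1+\epsilon+o(1))\kappa_M\bar\delta^2.
\]
If $M>n^{1/4}$, then $\hat\theta-\check\theta$ has conditional mean zero and conditional variance $\bar\delta^2/(12(M-1)^2)=(1+o(1))\kappa_M\bar\delta^2$. This variance adds to \eqref{eq:fine}.

Finally, $|\hat\theta|\le2\max_i|y_i|+2\bar z+O(1)$, so the error has polynomially bounded fourth moment. By the Cauchy--Schwarz inequality, $\mathcal B^c$ contributes $o(1/n)$. Since $\bar\delta^2\sim(\Delta+2\epsilon)^2/(2\ln n)$, letting $\epsilon\to0$ slowly completes the proof of Theorem~\ref{thm:unknown}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $p$ be known. If $M_n\le M$ along a subsequence, apply Theorem~\ref{thm:lower} with $\theta_n=a_n+1/2$. Along that subsequence, the worst-case ratio to the ideal error has lower limit at least \eqref{eq:high}, which exceeds $1$. If $M_n\to\infty$, apply Theorem~\ref{thm:upper} for each fixed $M$ and diagonalize. This works because the classes $\T_{n,M}$ increase with $M$, $V_M$ is continuous at $\pm\infty$, and $pV_M(\pm\infty)\to1$.

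If $p$ is unknown, $M_n$ branches suffice exactly when $\limsup n\mathcal E_n(M_n)\le0$. By Theorem~\ref{thm:unknown} and Lemma~\ref{lem:kappa}, this is equivalent to $n/(M_n^2\ln n)\to0$. \hfill$\blacksquare$

\section{Numerical Values}\label{sec:num}

The table evaluates \eqref{eq:high}, the least possible asymptotic ratio to the ideal MSE at high SNR when $p$ is known. The values of $D_M$ are those of \cite{Max}, rounded.

\begin{center}
\begin{tabular}{l|ccccc}
Binary decisions&0&1&2&3&4\\
Branches $M$&1&2&4&8&16\\
$D_M$&1&0.3634&0.1175&0.0345&0.0095\\\hline
$p=0.1$ \ ($c_p=0.042$)&1.935&1.340&1.110&1.032&1.009\\
$p=0.5$ \ ($c_p=0.276$)&1.643&1.234&1.076&1.022&1.006\\
$p=0.9$ \ ($c_p=0.901$)&1.225&1.082&1.026&1.008&1.002
\end{tabular}
\end{center}

At $p=0.5$, the value simulated in \cite{Zhou}, every monotone protocol loses at least $64\%$ in this limit, and four decisions reduce the loss below $1\%$. The unbounded high-SNR error of naive averaging, observed in \cite{Zhou}, can thus be avoided with no detection at all.

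\section{Conclusions}\label{sec:concl}

We determined the asymptotic cost of limiting a detection-estimation scheme to $M$ monotone branches. At high, polynomially bounded SNR, the roughly $2n$ branches of MDE can be replaced by any diverging number if $p$ is known. They cannot be reduced to $O(\sqrt{n/\ln n})$ without losing the ideal error if $p$ ranges over a fixed interval.

The branch count measures how much the output may depend on operations that do not preserve order. It does not measure communication, and we have not optimized the number of iterations. Intervals for $p$ that shrink with $n$, and vector parameters, are not covered.

\begin{thebibliography}{99}
\bibitem{Zhou} Q. Zhou, D. Li, S. Kar, L. Huie, H. V. Poor, and S. Cui, ``Learning-based distributed detection-estimation in sensor networks with unknown sensor defects,'' arXiv:1510.02371, 2015.
\bibitem{Fagnani} F. Fagnani, S. M. Fosson, and C. Ravazzi, ``A distributed classification/estimation algorithm for sensor networks,'' arXiv:1206.3793, 2012.
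\bibitem{Pereira} S. Silva Pereira, R. L\'opez-Valcarce, and A. Pag\`es-Zamora, ``A diffusion-based EM algorithm for distributed estimation in unreliable sensor networks,'' \emph{IEEE Signal Process. Lett.}, vol. 20, 2013.
\bibitem{Serov} V. Serov, A. Balanov, and T. Bendory, ``The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures,'' arXiv:2605.02448, 2026.
\bibitem{Feng} O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, ``Optimal convex M-estimation via score matching,'' arXiv:2403.16688, 2024.
\bibitem{Carpentier} A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, ``Estimating minimum effect with outlier selection,'' arXiv:1809.08330, 2018.
\bibitem{Ma} T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth, ``Estimation beyond missing (completely) at random,'' arXiv:2410.10704, 2024.
\bibitem{Markov} A. A. Markov, ``On the inversion complexity of a system of functions,'' \emph{J. ACM}, vol. 5, 1958.
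\bibitem{Blais} E. Blais, C. L. Canonne, I. C. Oliveira, R. A. Servedio, and L.-Y. Tan, ``Learning circuits with few negations,'' in \emph{Proc. APPROX/RANDOM}, 2015.
\bibitem{Lloyd} S. P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{Max} J. Max, ``Quantizing for minimum distortion,'' \emph{IRE Trans. Inf. Theory}, vol. 6, 1960.
\bibitem{Chen} J. Chen and A. H. Sayed, ``Diffusion adaptation strategies for distributed optimization and learning over networks,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ. Press, 1998.
\end{thebibliography}

\end{document}
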